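# Exact Position and Heading Tracking of the Swiveling Biplane-Quadrotor: When Slowing Down Does Not Help

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigid quadrotor can follow any smooth path of position and heading exactly, provided the path is traversed slowly enough. This paper determines when the swiveling biplane-quadrotor can do the same. We use its exact two-body model without aerodynamic loads or rotor drag torque, with bounded nonnegative motor forces and a limited swivel range. Heading is the azimuth of the connecting rod. The wing inertias are assumed to satisfy $|J_{zz}-J_{yy}|<J_{xx}$, as they do for every non-planar wing. We prove that every smooth path can be flown exactly at all sufficiently low speeds if and only if $J_{yy}=J_{zz}$. Otherwise there is one $C^\infty$ hover-to-hover path which, for each choice of motor limits, cannot be flown at any sufficiently low speed. There are then also periodic references, arbitrarily close to hover, that no controller respecting the limits tracks asymptotically, even with unlimited preview. This happens although the linearization at hover has no zeros. The cause is a Hopf crossing in the two-dimensional internal dynamics.

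## 1. Introduction

Motion planning for multirotors is commonly carried out in terms of position and heading. For a rigid quadrotor, these four outputs and their derivatives determine the attitude and the motor forces. A smooth path that is too demanding can therefore be made feasible by stretching it in time [2]. It is natural to expect the same of any vehicle that resembles a quadrotor near hover.

The swiveling biplane-quadrotor of Raj et al. [1] is such a vehicle. Its two wings carry two rotors each and turn freely about a common rod, and it produces yaw torque by twisting them against each other. Raj et al. derived the exact rotational dynamics and observed that the swivel-dependent inertia makes feedback linearization singular at hover. They designed and flew an attitude controller based on a nominal model with constant inertia. They did not analyze the translational motion.

Earlier work on exact tracking treats regular and singular systems by different methods. Hauser et al. [3] studied the internal dynamics caused by a small side force in a planar VTOL aircraft. Devasia et al. [4] obtained bounded noncausal inverses for small references when the relative degree is well defined and the zero dynamics is hyperbolic. Liu [5] recently proved global exact tracking under regular inversion and a state bound. Di et al. [6] inverted a vectored-thrust flying wing from position and heading, which in that case do not determine the attitude algebraically.

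For singular systems, Hirschorn and Davis [7] and Crouch et al. [8] examined how an exact inverse can be continued through a singular point. Hauser et al. [9] and Borisevich [10] obtained approximate tracking. Grizzle et al. [11] showed that regularity is necessary if an analytic compensator is to track an open set of references asymptotically. Their result restricts a class of controllers, and does not decide whether a tracking input exists when the whole reference is known in advance.

### 1.1 Motivation

The total thrust of the swiveling vehicle is not exactly along the bisector of the two thrust axes. When the wings are twisted to produce yaw and loaded unequally to produce pitch, a side force appears. This force and the variation of inertia are both of second order at hover. The linearization consists of four integrator chains, of lengths $4,4,2,4$, which end at the three position coordinates and the heading and account for all 14 states. The effects it omits become smaller as the flight becomes slower.

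We therefore ask: *can the swiveling biplane-quadrotor fly every sufficiently slow quadrotor trajectory exactly?* To our knowledge this question has not been considered.

### 1.2 Contribution

For the model and operating limits of Sec. 2, which include the assumption $|J_{zz}-J_{yy}|<J_{xx}$, the answer is yes if and only if $J_{yy}=J_{zz}$.

When $J_{yy}\neq J_{zz}$, we give explicit polynomial splines, of any prescribed finite smoothness, that cannot be flown exactly at any sufficiently low speed (Theorem 1). From these we build a $C^\infty$ path with the same property (Theorem 2), and small trigonometric polynomials that cannot be tracked asymptotically (Theorem 3). These results exclude every initial state and every measurable input within the limits, so they apply to all controllers, causal or not. When $J_{yy}=J_{zz}$, every sufficiently slow $C^7$ reference can be flown exactly (Theorem 4).

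Two tools are borrowed. The negative results use ideas from Neishtadt's theory of delayed loss of stability [12], where the dependence of the delay on analyticity is known. The positive result uses estimates of the kind developed by Sacker [13] and Moser [14] for invariant surfaces. We prove the versions that we need.

Sec. 2 sets out the model. Sec. 3 derives the internal dynamics and proves the four theorems. Sec. 4 gives an example for the prototype of [1].

## 2. Vehicle Dynamics

### 2.1 Kinematics

Let $x$ be the position of the center of mass in the inertial frame $(e_N,e_E,e_D)$. As in [1], $R=[e_X,e_Y,e_Z]$ is the attitude of the frame midway between the wings, with $e_X$ along the rod. Its angular velocity is $\omega=(p,q,r)$, so that $\dot R=R\hat\omega$. The swivel angle is $2\delta$, and the thrust axes are
$$e_{Z1}=\cos\delta\,e_Z+\sin\delta\,e_Y,\qquad e_{Z2}=\cos\delta\,e_Z-\sin\delta\,e_Y .$$
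An angle $\psi$ is a *heading* of the vehicle if the horizontal projection of $e_X$ is a nonnegative multiple of $\cos\psi\,e_N+\sin\psi\,e_E$. The output is $y=(x,\psi)$.

### 2.2 Dynamics

The wings are identical and have their centers of mass on the rod. Each has principal inertias $J_{xx},J_{yy},J_{zz}>0$ about the center of mass of the vehicle. Put $\Lambda=2(J_{zz}-J_{yy})$ and $\sigma=\sin^2\delta$. The inertia of the vehicle is $J(\delta)=\mathrm{diag}(A,B,C)$, where
$$A=2J_{xx},\qquad B=2J_{yy}+\Lambda\sigma,\qquad C=2J_{zz}-\Lambda\sigma .$$
We also write $P=A+B-C$ and $Q=A+C-B$. A subscript $0$ on $B,C,P,Q$ denotes the value at $\delta=0$, so that $Q_0-P_0=2\Lambda$. Throughout the paper we assume
$$|J_{zz}-J_{yy}|<J_{xx},\quad\text{that is,}\quad P_0>0,\ \ Q_0>0. \tag{1}$$
This holds whenever the mass of a wing is not confined to a plane.

The wings produce thrusts $T_{1,2}=T_m\pm T_\Delta$ at $\pm l e_X$, and torques $\tau_{1,2}=\tau_m\mp\tau_\Delta$ about the rod. The equations of motion are
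$$m\ddot x=mg\,e_D-2T_m\cos\delta\,e_Z-2T_\Delta\sin\delta\,e_Y, \tag{2a}$$
$$\tfrac{d}{dt}\big(J(\delta)\omega\big)+\omega\times J(\delta)\omega=M=\big(2\tau_m,\ 2lT_\Delta\cos\delta,\ -2lT_m\sin\delta\big), \tag{2b}$$
$$A\ddot\delta-\tfrac12\Lambda\sin(2\delta)\,(q^2-r^2)=2\tau_\Delta . \tag{2c}$$
Here (2b) and (2c) are Eqs. (10) and (11) of [1]. Equation (2a) is Newton's law for the total mass $m$ under gravity and the force $-T_1e_{Z1}-T_2e_{Z2}$. The four motor forces are $T_i/2\pm\tau_i/L$, where $L$ is the motor separation on a wing.

### 2.3 Admissible Motions

An *envelope* is a triple of finite limits $F_{\max}>mg/4$, $\delta_{\max}\in(0,\pi/2)$ and $\omega_{\max}>0$. A solution of (2) is *admissible* if its motor forces are measurable with values in $[0,F_{\max}]$, and if $|\delta|\le\delta_{\max}$ and $|\omega|\le\omega_{\max}$.

A reference $y_d=(x_d,\psi_d)$ *can be flown* on an interval $I$ if some admissible solution has position $x_d(t)$ and heading $\psi_d(t)$ for all $t\in I$. The initial state is free. Flying a path $\gamma(s)=(X(s),\Psi(s))$ *at speed* $\epsilon$ means flying $y_d(t)=\gamma(\epsilon t)$.

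Primes denote derivatives in $s$, and $\|\cdot\|$ is the supremum norm. The letters $K$ and $c$ denote positive constants that may change from line to line. By Taylor's formula, a function $v$ with Lipschitz derivative on $I$ satisfies
$$\|\dot v\|\le \frac{2}{h}\|v\|+\frac h2\|\ddot v\|,\qquad 0<h\le |I|/2. \tag{3}$$

**Lemma 1.** *For a fixed envelope and a compact interval $I$ of positive length, the set of references that can be flown on $I$ is closed under uniform convergence.*

*Proof.* Take admissible motions whose outputs converge uniformly. By (2a) and (2c), $\ddot x$ and $\ddot\delta$ are uniformly bounded. Then (3) bounds $\dot x$ and $\dot\delta$, and (2b) bounds $\dot\omega$. Along a subsequence, the states converge uniformly and the motor forces converge weak-$*$ to functions with values in $[0,F_{\max}]$. Since (2) is affine in the motor forces, its integral form passes to the limit. The state limits and the heading relation are closed conditions. ∎

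## 3. Position and Heading Tracking

We first derive the equation that the wing angles must satisfy during exact tracking. We then prove an obstruction for slow-fast systems and apply it to that equation. The last subsection treats the case $\Lambda=0$.

### 3.1 Reference Trajectory and Internal Dynamics

Let $y_d$ be of class $C^4$ with $|\ddot x_d|\le g/2$. A rigid quadrotor would fly it with thrust $f=m|ge_D-\ddot x_d|$ and attitude $R_d=R_z(\psi_d)R_y(\theta)R_x(\phi)$. Here $|\theta|,|\phi|<\pi/2$ and $fR_de_3=m(ge_D-\ddot x_d)$. With $\xi=R_z(\psi_d)^T\ddot x_d/g$,
$$\tan\theta=-\frac{\xi_1}{1-\xi_3},\qquad \sin\phi=\frac{mg}{f}\,\xi_2 . \tag{4}$$
The angular velocity $\omega_d$ of $R_d$ has components
$$\begin{aligned}p_d&=\dot\phi-\dot\psi_d\sin\theta,\\ q_d&=\dot\theta\cos\phi+\dot\psi_d\cos\theta\sin\phi,\\ r_d&=\dot\psi_d\cos\theta\cos\phi-\dot\theta\sin\phi .\end{aligned} \tag{5}$$

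**Lemma 2 (Internal dynamics).** *If an admissible motion flies $y_d$, then $R=R_dR_x(\beta)$ with $|\beta|\le|\delta|$, and*
$$p=p_d+\dot\beta,\qquad q=q_d\cos\beta+r_d\sin\beta,\qquad r=r_d\cos\beta-q_d\sin\beta. \tag{6}$$
*The normalized moment $u=(M_y,M_z)/(lf)$ satisfies*
$$\cos\beta\tan\delta=-u_2,\qquad \sin\beta=u_1\tan\delta, \tag{7}$$
$$lf\,u=N(t,\beta,\sigma)+\dot\beta\begin{bmatrix}Pr\\-Qq\end{bmatrix}+\Lambda\dot\sigma\begin{bmatrix}q\\-r\end{bmatrix}, \tag{8}$$
*where*
$$N=\begin{bmatrix}B(\dot q_d\cos\beta+\dot r_d\sin\beta)+(A-C)p_dr\\ C(\dot r_d\cos\beta-\dot q_d\sin\beta)+(B-A)p_dq\end{bmatrix}.$$

*Proof.* By (2a), $e_X$ is orthogonal to $R_de_3$. The only unit vector with this property and with heading $\psi_d$ is $R_de_1$. Hence $R=R_dR_x(\beta)$, which gives (6). Equation (2a) becomes
$$2T_m\cos\delta=f\cos\beta,\qquad 2T_\Delta\sin\delta=f\sin\beta. \tag{9}$$
Since $T_m\ge|T_\Delta|$ and $f>0$, we have $\cos\beta>0$ and $|\tan\beta|\le|\tan\delta|$. Substituting (9) in the expression for $M$ gives (7). The last two rows of (2b) read
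$$M_y=B\dot q+\Lambda\dot\sigma q+(A-C)pr,\qquad M_z=C\dot r-\Lambda\dot\sigma r+(B-A)pq,$$
and inserting (6) gives (8). The right side of (8) is continuous, so we may take $u$ to be continuous. ∎

For small $\beta$, equation (7) is solved by
$$\beta=-\tfrac12\arcsin(2u_1u_2),\qquad \sigma=\frac{u_2^2}{u_2^2+\cos^2\beta}. \tag{10}$$
Thus (8) is an implicit planar differential equation for $u$.

**Remark 1.** To leading order, $\beta=-u_1u_2$ and $\sigma=u_2^2$. The matrix multiplying $\dot u$ in (8) is then
$$\begin{bmatrix}-P_0ru_2& -P_0ru_1+2\Lambda qu_2\\ Q_0qu_2& Q_0qu_1-2\Lambda ru_2\end{bmatrix},$$
with trace $Q_0(qu_1-ru_2)$ and determinant $2\Lambda u_2^2(P_0r^2-Q_0q^2)$. This matrix vanishes at hover, so slower flight makes the internal dynamics *faster*. Under (1), the determinant can be positive exactly when $\Lambda\ne0$. A change of sign of $qM_y-rM_z$ can then turn a damped oscillation into a growing one. The next two subsections make this mechanism rigorous.

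### 3.2 Passage Through a Hopf Point

Suppose a fast oscillation is damped before some instant and grows after it. A solution that stays near equilibrium is then almost determined at that instant by the past, and also by the future. The following lemma shows that a jump in a derivative of the equation, of any order, makes these two values incompatible.

**Lemma 3.** *Let $\mu=\epsilon^\nu$ with $\nu\ge1$. Let $G^\pm(s,z,\epsilon)\in\mathbb R^2$ be real analytic near $(0,z_0,0)$. Let $\bar z^\pm(s)$ be analytic curves with $\bar z^\pm(0)=z_0$ and $G^\pm(s,\bar z^\pm(s),0)=0$. Put $S^\pm(s)=D_zG^\pm(s,\bar z^\pm(s),0)$, and assume:*

1. *$\det S^\pm(0)>0$, $\operatorname{tr}S^\pm(0)=0$ and $(\operatorname{tr}S^\pm)'(0)>0$;*
2. *$G^+-G^-=s^jH$ for an integer $j\ge1$ and an analytic $H$ with $H(0,z_0,0)\ne0$.*

*Then there are no $w>0$, sequence $\epsilon\to0^+$ and continuous functions $z_\epsilon$ on $[-w,w]$ such that, for $\pm s>0$,*
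$$\mu z_\epsilon'=G^\pm(s,z_\epsilon,\epsilon)\quad\text{and}\quad z_\epsilon\to\bar z^\pm\ \text{uniformly}.$$

*Proof.* Suppose they exist. Call a quantity *negligible* if it is $O(e^{-c/\mu})$ for some $c>0$. Division by $\mu$ preserves this property.

*Step 1: approximate solutions.* We omit the sign $\pm$ in this step. By the implicit function theorem, the equation $G(s,z,\epsilon)=v$ has a solution $z=Z(s,v,\epsilon)$ with $Z(s,0,0)=\bar z(s)$. For some small $\rho>0$, it is holomorphic and bounded for complex $|s|<2\rho$ and small $v,\epsilon$. It is real for real arguments and has a Lipschitz constant $\ell>0$ in $v$. Define
$$v_0=0,\qquad v_{i+1}(s)=\mu\frac{d}{ds}Z(s,v_i(s),\epsilon).$$
Let $\|\cdot\|_i$ be the supremum norm on the disc of radius $\frac32\rho-2\ell\mu i$. Cauchy's estimate gives
$$\|v_1\|_0\le K\mu,\qquad \|v_{i+1}-v_i\|_i\le\tfrac12\|v_i-v_{i-1}\|_{i-1}.$$
The iterates therefore stay below $2K\mu$, and the iteration can be continued to $i_*=\lfloor\rho/(4\ell\mu)\rfloor$. Set $z^\pm=Z^\pm(s,v^\pm_{i_*}(s),\epsilon)$. On $|s|<\rho$ these functions are holomorphic and converge uniformly to $\bar z^\pm$. Their residuals
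$$\mu (z^\pm)'-G^\pm(s,z^\pm,\epsilon)=v^\pm_{i_*+1}-v^\pm_{i_*}$$
are uniformly negligible there.

*Step 2: matching at $s=0$.* Decrease $w$ so that $w<\rho$ and, on $[-w,0]$, the matrix $S^-(s)$ has nonreal eigenvalues with real part $\alpha(s)\le-c_1|s|$ for some $c_1>0$. Choose a smooth real matrix $V(s)$ such that $V^{-1}S^-V-\alpha I$ is skew-symmetric.

Both $z_\epsilon$ and $z^-$ converge uniformly to $\bar z^-$. Hence $\zeta=V^{-1}(z_\epsilon-z^-)$ satisfies, almost everywhere and uniformly on $[-w,0]$,
$$\mu|\zeta|'\le(\alpha(s)+o(1))\,|\zeta|+Ke^{-c/\mu}.$$
Gronwall's inequality yields
$$|\zeta(0)|\le Ke^{(-c_1w^2/2+o(1))/\mu}+K\mu^{-1}e^{(-c+o(1))/\mu}.$$
Thus $z_\epsilon(0)-z^-(0)$ is negligible. The same argument, run backward on $[0,w]$, shows that $z_\epsilon(0)-z^+(0)$ is negligible. So $d=z^+-z^-$ is negligible at $s=0$.

*Step 3: contradiction.* If $\rho$ was chosen small enough, then on the complex disc $|s|<\rho$,
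$$\mu d'=W(s)\,d+s^jH(s,z^-(s),\epsilon)+E(s).$$
Here $W=\int_0^1D_zG^+(s,z^-+\vartheta d,\epsilon)\,d\vartheta$ is holomorphic and uniformly bounded, and $E$ is holomorphic and negligible. By Cauchy's estimate, each Taylor coefficient at $0$ of $d$ and of $W$ is bounded as $\epsilon\to0$, and each one of $E$ is negligible.

Write $d=\sum d_is^i$. Comparing the coefficients of $1,s,\dots,s^{j-1}$ shows successively that $d_1,\dots,d_j$ are negligible. The coefficient of $s^j$ then gives
$$\mu(j+1)d_{j+1}\to H(0,z_0,0)\neq0 .$$
This is impossible, because $d_{j+1}$ is bounded and $\mu\to0$. ∎

### 3.3 Two Maneuvers

Fix an integer $k\ge4$ and an amplitude $\kappa>0$, and write $s_+=\max(s,0)$. Both maneuvers below have $X(0)=X'(0)=0$ and are polynomial splines of class $C^k$ with one knot, at $s=0$.

We evaluate (4) and (5) with $s=\epsilon t$ and $\ddot x_d=\epsilon^2X''$. For each polynomial piece the remainders are analytic in $(s,\epsilon)$, so they may be differentiated in $s$. In both cases we will find, for an exponent $n\in\{1,3\}$,
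$$p_d=O(\epsilon^3),\quad q_d=\epsilon^3\big(\bar q(s)+O(\epsilon)\big),\quad r_d=O(\epsilon^n),\quad \dot q_d=O(\epsilon^{n+3}),\quad \dot r_d=O(\epsilon^6), \tag{11}$$
$$N_1(t,0,0)=\epsilon^{n+3}\big(\bar N_1(s)+O(\epsilon)\big),\qquad N_2(t,0,0)=\epsilon^{6}\big(\bar N_2(s)+O(\epsilon)\big). \tag{12}$$

**Maneuver I ($\Lambda>0$): motion along a line while turning steadily.** Fix $\psi_0\in(0,\pi/2)$ and let
$$\Psi=\psi_0+s,\qquad X''=g\,a(s)\,e_N,\qquad a=\kappa\,(s+\alpha_2s^2+\alpha_3s^3+s_+^k).$$
The coefficients $\alpha_2,\alpha_3$ are chosen below. We have $\theta=-\epsilon^2a\cos\Psi+O(\epsilon^6)$ and $\phi=-\epsilon^2a\sin\Psi+O(\epsilon^6)$, so
$$p_d=-\epsilon^3a'\sin\Psi+O(\epsilon^7),\qquad q_d=-\epsilon^3a'\cos\Psi+O(\epsilon^7),$$
$$r_d=\epsilon-\tfrac14\epsilon^5(a^2\sin2\Psi)'+O(\epsilon^9).$$
Thus (11) and (12) hold with $n=1$, $\bar q=-a'\cos\Psi$ and
$$\bar N_1=-B_0a''\cos\Psi+(B_0+C_0-A)\,a'\sin\Psi,$$
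$$\bar N_2=-\tfrac14C_0(a^2\sin2\Psi)''+\tfrac12(B_0-A)\,a'^2\sin2\Psi .$$
In particular, $\bar N_2(0)=-\frac12Q_0\kappa^2\sin2\psi_0\ne0$. The function $\Theta=\bar q\bar N_1-\bar N_2$ satisfies
$$\Theta(0)=2\kappa^2\cos\psi_0\,\big(B_0\alpha_2\cos\psi_0+(A-B_0)\sin\psi_0\big).$$
Moreover, $\Theta'(0)/\kappa^2$ is affine in $\alpha_3$ with slope $6B_0\cos^2\psi_0>0$. We take $\alpha_2=(1-A/B_0)\tan\psi_0$ and then $\alpha_3$ large, independently of $\kappa$, so that
$$\Theta(0)=0,\qquad\Theta'(0)>0. \tag{13}$$

**Maneuver II ($\Lambda<0$): motion in a vertical plane at fixed heading.** Let
$$\Psi=0,\qquad X''=g\kappa\,\big(-s,\ s,\ s^2+s_+^{k-1}\big).$$
Now $\theta=\epsilon^2\kappa s+\epsilon^4\kappa^2(s^3+s_+^k)+O(\epsilon^6)$ and $\phi=\epsilon^2\kappa s+O(\epsilon^4)$, so
$$p_d=\epsilon^3\kappa+O(\epsilon^5),\qquad q_d=\epsilon^3\kappa+\epsilon^5\kappa^2(s^3+s_+^k)'+O(\epsilon^7),$$
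$$r_d=-\epsilon^5\kappa^2s+O(\epsilon^7).$$
Thus (11) and (12) hold with $n=3$, $\bar q=\kappa$ and
$$\bar N_1=B_0\kappa^2(s^3+s_+^k)'',\qquad \bar N_2=-Q_0\kappa^2\ne0 .$$
For this maneuver we put $\Theta=\bar q\bar N_1$, which also satisfies (13).

**Theorem 1.** *Assume (1) and $J_{yy}\ne J_{zz}$. Let $\gamma$ be Maneuver I if $\Lambda>0$ and Maneuver II if $\Lambda<0$. For every $w>0$ and every envelope there is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, the reference $\gamma(\epsilon t)$ cannot be flown on $|\epsilon t|\le w$.*

*Proof.* Suppose it can be flown for a sequence $\epsilon\to0$. We may decrease $w$ freely. We first show that bounded motor forces keep the moment close to that of a rigid vehicle, and then apply Lemma 3.

*Step 1: a priori estimate.* By (6) and (11), $q=O(\epsilon)$, $r=O(\epsilon^n)$ and $N=O(\epsilon^4)$. The motor forces are bounded, so $\|u\|\le K$. For the same reason, (2c) and the first row of (2b) give $\|\ddot\delta\|,\|\ddot\beta\|\le K$.

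Since $|\beta|\le|\delta|\le\delta_{\max}$, equation (7) gives $\|\delta\|\le K\|u\|$ and $\|\beta\|\le K\|u\|^2$. Apply (3) to $v=\beta$ and to $v=\delta$ with $h=\|v\|^{1/2}$. This is allowed because the interval has length $2w/\epsilon\to\infty$. We obtain
$$\|\dot\beta\|\le K\|u\|,\qquad \|\dot\sigma\|\le2\|\delta\|\|\dot\delta\|\le K\|u\|^{3/2}.$$
Equation (8) now gives $\|u\|\le K\epsilon^4+K\epsilon\|u\|$, so $\|u\|=O(\epsilon^4)$. It follows that
$$\beta,\sigma=O(\epsilon^8),\qquad \dot\beta=O(\epsilon^4),\qquad\dot\sigma=O(\epsilon^6),\qquad q=O(\epsilon^3),$$
and that $N-N(t,0,0)=O(\epsilon^{12})$. Using (8) once more,
$$lfu_1=N_1(t,0,0)+O(\epsilon^{n+4}),\qquad lfu_2=N_2(t,0,0)+O(\epsilon^7).$$
Put $u_1=\epsilon^{n+3}z_1$ and $u_2=\epsilon^6z_2$. Since $f=mg+O(\epsilon^2)$, we have shown that, uniformly on $[-w,w]$,
$$z(s)=\bar z(s)+O(\epsilon),\qquad \bar z=\bar N/(lmg). \tag{14}$$

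*Step 2: the scaled equation.* Decrease $w$ so that $\bar N_2\ne0$ on $[-w,w]$. For small $\epsilon$, (7) and (14) give $\delta\neq0$, and then (7) shows that $u$ is of class $C^1$. By (10),
$$\beta=-\epsilon^{n+9}\big(z_1z_2+O(\epsilon)\big),\qquad \sigma=\epsilon^{12}\big(z_2^2+O(\epsilon)\big),$$
with remainders analytic in $(z,\epsilon)$. Substitute these in (8), and divide its rows by $\epsilon^{n+3}$ and $\epsilon^6$. With $\mu=\epsilon^{n+7}$, the result is
$$lfz-\tilde N(s,z,\epsilon)=\mu\,\Gamma(s,z,\epsilon)\,z'. \tag{15}$$
By (11), the functions $f$, $\tilde N$ and $\Gamma$ associated with either polynomial piece are analytic near $(0,\bar z(0),0)$. At $\epsilon=0$ we have $\tilde N=\bar N(s)$, and $\Gamma$ equals, for the two maneuvers respectively,
$$\Gamma_{\rm I}=\begin{bmatrix}-P_0z_2&-P_0z_1\\ Q_0\bar qz_2&Q_0\bar qz_1-2\Lambda z_2\end{bmatrix},\qquad \Gamma_{\rm II}=\begin{bmatrix}0&2\Lambda\bar qz_2\\ Q_0\bar qz_2&Q_0\bar qz_1\end{bmatrix}.$$
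The determinants are $2\Lambda P_0z_2^2$ and $-2\Lambda Q_0\bar q^2z_2^2$. By (1), each is positive at $\bar z(0)$ for the relevant sign of $\Lambda$. Along $\bar z(s)$ the trace is $Q_0\Theta(s)/(lmg)$ in both cases.

*Step 3: the hypotheses of Lemma 3.* Let $G^\pm=\Gamma^{-1}(lfz-\tilde N)$, formed from the polynomial piece used on $\pm s>0$. Then $S^\pm=lmg\,\Gamma^{-1}$ along $\bar z^\pm$. Since $\operatorname{tr}\Gamma^{-1}=\operatorname{tr}\Gamma/\det\Gamma$, hypothesis 1 follows from (13).

By (4), the two pieces give values of $\theta$ and $\phi$ that differ by $O(s^k)$, and values of $f$ that differ by $O(s^{k-1})$. For Maneuver II this uses the factor $s$ in $\xi_1$ and $\xi_2$. Equation (15) involves $f$ and at most two derivatives of $\theta$ and $\phi$. Hence $G^+-G^-=s^{k-2}H$ with $H$ analytic.

At $\epsilon=0$ the two matrices $\Gamma$ differ by $O(s^{k-1})$, so
$$H(0,\bar z(0),0)=-\Gamma^{-1}\lim_{s\to0}\frac{\bar N^+(s)-\bar N^-(s)}{s^{k-2}} .$$
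The first component of the limit is $-k(k-1)B_0\kappa\cos\psi_0$ for Maneuver I, and $k(k-1)B_0\kappa^2$ for Maneuver II. Both are nonzero, so hypothesis 2 holds with $j=k-2$. Equations (14) and (15) now contradict Lemma 3. ∎

### 3.4 Smooth and Periodic References

The knot makes the proof explicit, but the obstruction also occurs for smooth paths.

**Theorem 2.** *Assume (1) and $J_{yy}\ne J_{zz}$. There is a $C^\infty$ path $\gamma:[0,1]\to\mathbb R^3\times\mathbb R$, equal to zero near both ends, with the following property. For every envelope there is $\epsilon_0>0$ such that $\gamma$ cannot be flown at any speed $\epsilon\in(0,\epsilon_0]$.*

*Proof.* We place a sequence of smoothed maneuvers along the path, each of which blocks one range of speeds.

Choose disjoint intervals $I_k=[s_k-3w_k,s_k+3w_k]\subset[\frac14,\frac34]$ for $k\ge4$. Choose increasing envelopes $\mathcal E_k$ such that every envelope is contained in one of them. If $\Lambda<0$, let $\Psi=0$. If $\Lambda>0$, let $\Psi$ be smooth, zero near the ends, and equal to $s$ on $[\frac14,\frac34]$.

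Translate the maneuver of order $k$ so that its knot is at $s_k$, taking $\psi_0=s_k$ in Maneuver I. Multiply its position component by a smooth cutoff that is supported in the interior of $I_k$ and equals one for $|s-s_k|\le2w_k$. Call the result $X_k$, and choose $\kappa$ so that $\|X_k\|_{C^k}\le2^{-k}$. By Theorem 1, there are $\epsilon_k\downarrow0$ such that the part $|s-s_k|\le w_k$ of $(X_k,\Psi)$ cannot be flown within $\mathcal E_k$ at any speed $\epsilon\le\epsilon_k$.

A sufficiently fine mollification $\tilde X_k$ of $X_k$ is supported in $I_k$ and obeys the same $C^k$ bound. We claim that, if it is fine enough, the part $|s-s_k|\le2w_k$ of $(\tilde X_k,\Psi)$ cannot be flown within $\mathcal E_k$ at any speed in $[\epsilon_{k+1},\epsilon_k]$. Otherwise, ever finer mollifications could be flown at speeds converging to some $\epsilon\in[\epsilon_{k+1},\epsilon_k]$. Their time intervals would eventually contain the interval $|\epsilon t-s_k|\le w_k$. By Lemma 1, $(X_k,\Psi)$ could be flown there at speed $\epsilon$, which is a contradiction.

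The sum $X=\sum_k\tilde X_k$ converges in every $C^j$ norm. Put $\gamma=(X,\Psi)$. Given an envelope contained in $\mathcal E_{k_0}$, each $\epsilon\le\epsilon_{k_0}$ lies in $[\epsilon_{k+1},\epsilon_k]$ for some $k\ge k_0$. The part of $\gamma$ over $I_k$ cannot be flown at that speed. ∎

**Theorem 3.** *Assume (1) and $J_{yy}\ne J_{zz}$. Fix an envelope, an integer $k\ge4$ and $\eta>0$. There are $e_*>0$ and a periodic reference $y_d$, given by trigonometric polynomials and lying within $\eta$ of a constant in $C^k(\mathbb R)$, such that every admissible motion on $[0,\infty)$ satisfies*
$$\limsup_{t\to\infty}|y(t)-y_d(t)|\ge e_* .$$

*Proof.* Let $\gamma$ be the maneuver of order $k$. Multiply $\gamma-\gamma(0)$ by a smooth cutoff with values in $[0,1]$ that equals one on $[-w,w]$ and is supported in $(-2w,2w)$. Add back $\gamma(0)$, and extend with period $4w$ to a path $\tilde\gamma$.

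Choose $w$ small, and then $\epsilon$ small, so that $\tilde y(t)=\tilde\gamma(\epsilon t)$ is within $\eta$ of $\gamma(0)$ in $C^k$ and Theorem 1 applies. By Lemma 1 there is $e_*>0$ such that no reference within uniform distance $2e_*$ of $\tilde y$ can be flown on the period $|\epsilon t|\le2w$.

The Fejér means of $\tilde y$ converge uniformly and obey the same $C^k$ bound. Let $y_d$ be one of them within $e_*$ of $\tilde y$. Since (2) is time invariant, the error of any admissible motion exceeds $e_*$ at some time in each subsequent period. ∎

### 3.5 Axisymmetric Wing Inertia

When $\Lambda=0$, the swivel rate disappears from (8). The internal dynamics is still singular at hover, but it is now scalar.

**Theorem 4.** *Let $J_{yy}=J_{zz}$. For every envelope there is $\eta>0$ such that every reference $y_d\in C^7(\mathbb R)$ with*
$$\|x_d^{(i)}\|\le\eta\quad(2\le i\le7),\qquad \|\psi_d^{(i)}\|\le\eta\quad(1\le i\le5)$$
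*can be flown on all of $\mathbb R$.*

*Proof. Step 1: reduction to one equation.* Put $\Omega=q_d+\mathrm i\,r_d$ and
$$U(t,v)=\frac{B\dot\Omega-\mathrm i\,\big((A-B)p_d+Av\big)\Omega}{lf},\qquad \Phi(t,v)=\tfrac12\arg\big(1-U(t,v)^2\big).$$
On $\mathbb R\times[-1,1]$, the partial derivatives of $U$ of orders zero to three are $O(\eta)$, and those of $\Phi$ are $O(\eta^2)$.

Suppose that $\beta$ solves
$$\beta=\Phi(t,\dot\beta). \tag{16}$$
Set $x=x_d$, $R=R_dR_x(\beta)$ and $U=U(t,\dot\beta)$. Define
$$T_{1,2}=\tfrac f2\,|1\pm U|,\qquad \delta=\tfrac12\arg\frac{1-U}{1+U}.$$
By (16), $T_{1,2}\,e^{\mathrm i(\beta\mp\delta)}=\frac f2(1\pm U)$. The sum of these two identities is (9), so (2a) holds. Their difference shows that the applied moment satisfies $M_y+\mathrm iM_z=lfe^{-\mathrm i\beta}U$.

Since $B=C$, $P=Q=A$ and $q+\mathrm ir=e^{-\mathrm i\beta}\Omega$, this last expression is the right side of (8) in complex form. The last two rows of (2b) therefore hold. The remaining equations define $2\tau_m=A(\dot p_d+\ddot\beta)$ and $2\tau_\Delta=A\ddot\delta$.

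It is thus enough to solve (16) with $v=\dot\beta$ satisfying
$$|v|_*:=\max\{\|v\|,\ \|\dot v\|,\ \operatorname{Lip}\dot v\}=O(\eta^2).$$
Then $\delta$, $\omega$ and both torques are $O(\eta)$, and every motor force is $mg/4+O(\eta)$. The motion is admissible for small $\eta$.

*Step 2: a linear equation.* Let $|b|_*,|h|_*\le\lambda<\frac12$, and let $\chi_s$ be the flow of $d\chi/ds=b(\chi)$ on $\mathbb R$. Integration along this flow shows that the only bounded $C^1$ solution of $W-b\dot W=h$ is
$$W(t)=\int_0^\infty e^{-s}\,h(\chi_s(t))\,ds. \tag{17}$$
The derivative $\partial_t\chi_s=\exp\int_0^s\dot b(\chi_{s'})\,ds'$ is at most $e^{\lambda s}$ and has Lipschitz constant at most $e^{2\lambda s}$. So (17) can be differentiated under the integral, does solve the equation, and satisfies
$$|W|_*\le\frac{2\lambda}{1-2\lambda}.$$
The same integration shows that $\|W\|\le\|h\|$ for any bounded $C^1$ solution, even if $h$ is only bounded and continuous.

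*Step 3: a fixed point.* The set $\mathcal B=\{v\in C^1(\mathbb R):|v|_*\le1\}$ is complete in the supremum norm. For $v\in\mathcal B$, let $\mathcal Sv$ be given by (17) with $b=\Phi_v(t,v(t))$ and $h=\Phi_t(t,v(t))$. Here $\lambda=O(\eta^2)$, so $|\mathcal Sv|_*=O(\eta^2)$ and $\mathcal S$ maps $\mathcal B$ into itself.

For $v_1,v_2\in\mathcal B$, the difference $D=\mathcal Sv_1-\mathcal Sv_2$ satisfies
$$D-b_1\dot D=h_1-h_2+(b_1-b_2)\tfrac{d}{dt}\mathcal Sv_2 .$$
Hence $\|D\|\le K\eta^2\|v_1-v_2\|$, and $\mathcal S$ is a contraction for small $\eta$. Its fixed point satisfies $v=\Phi_t+\Phi_v\dot v$. The function $\beta(t)=\Phi(t,v(t))$ then has $\dot\beta=v$ and solves (16). ∎

A smooth path on $[0,1]$ extends to a smooth compactly supported path on $\mathbb R$, which meets the bounds of Theorem 4 at all low speeds. Together with Theorem 2, this answers the question of Sec. 1.1.

**Corollary 1.** *Assume (1) and fix an envelope. Every $C^\infty$ path on $[0,1]$ can be flown at all sufficiently low speeds if and only if $J_{yy}=J_{zz}$.*

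**Remark 2.** Raj et al. suggest a small difference between $J_{yy}$ and $J_{zz}$ as a design goal [1, Remark 1]. Corollary 1 identifies a capability that equality provides and that any nonzero difference satisfying (1) removes.

## 4. Example

The prototype in [1] has $(J_{xx},J_{yy},J_{zz})=(1.111,\,1.36,\,2.275)\times10^{-2}\ \mathrm{kg\,m^2}$. It satisfies (1) with $\Lambda>0$. For Maneuver I with $\psi_0=\pi/4$,
$$\alpha_2=1-J_{xx}/J_{yy}\approx0.183,\qquad \Theta'(0)=\kappa^2\big[3B_0\alpha_3+\alpha_2(2A-4B_0+C_0)\big].$$
Condition (13) holds for every $\alpha_3\ge0.05$. Taking $\alpha_3=1$ and $k=6$ gives the $C^7$ path
$$X(s)=g\kappa\Big(\frac{s^3}{6}+\frac{\alpha_2s^4}{12}+\frac{s^5}{20}+\frac{s_+^8}{56}\Big)e_N,\qquad \Psi(s)=\frac\pi4+s,\qquad |s|\le1 .$$
A rigid quadrotor can fly this path at all sufficiently low speeds. By Theorem 4, so can a swiveling vehicle with $J_{yy}=J_{zz}$. By Theorem 1, model (2) with the inertia of the prototype cannot fly it at any sufficiently low speed.

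## 5. Conclusion and Future Work

For the swiveling biplane-quadrotor modeled by (2), with inertias satisfying (1), uniform slowing makes every smooth position and heading path exactly feasible if and only if the wing inertia is symmetric about the rod. Without this symmetry, the side force and the swivel-dependent inertia combine into a fast internal oscillation, which can pass from damped to growing along arbitrarily gentle maneuvers. Neither the hover linearization nor the constant-inertia model contains this oscillation.

The results concern exact and asymptotic tracking. The error bound $e_*$ in Theorem 3 comes from compactness and is not estimated. We expect it to be very small for slow references, and it does not conflict with the flight tests in [1]. Finding its size is a natural next step. Other open cases are the planar limit $|J_{zz}-J_{yy}|=J_{xx}$, other definitions of heading, and models with rotor drag torque or aerodynamic loads.

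## References

[1] N. Raj, R. N. Banavar, Abhishek, M. Kothari, Attitude control of a novel tailsitter: swiveling biplane-quadrotor, arXiv:1907.08587 (2019).

[2] D. Mellinger, V. Kumar, Minimum snap trajectory generation and control for quadrotors, Proc. IEEE Int. Conf. Robotics and Automation (2011).

[3] J. Hauser, S. Sastry, G. Meyer, Nonlinear control design for slightly non-minimum phase systems: application to V/STOL aircraft, Automatica 28 (1992).

[4] S. Devasia, D. Chen, B. Paden, Nonlinear inversion-based output tracking, IEEE Trans. Automat. Control 41 (1996).

[5] Z. Liu, Global output lifting and surjectivity in invertible nonlinear MIMO systems, arXiv:2610.00160 (2026).

[6] W. Di, Q. Liu, J. Xiang, D. Li, Z. Tu, Trajectory inversion for a rudderless dual vectored-thrust flying wing, arXiv:2611.10650 (2026).

[7] R. Hirschorn, J. Davis, Output tracking for nonlinear systems with singular points, SIAM J. Control Optim. 25 (1987).

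[8] P. E. Crouch, I. Ighneiwa, F. Lamnabhi-Lagarrigue, On the singular tracking problem, Math. Control Signals Systems 4 (1991).

[9] J. Hauser, S. Sastry, P. Kokotović, Nonlinear control via approximate input-output linearization: the ball and beam example, IEEE Trans. Automat. Control 37 (1992).

[10] A. Borisevich, Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization, arXiv:2607.10436 (2026).

[11] J. W. Grizzle, M. D. Di Benedetto, F. Lamnabhi-Lagarrigue, Necessary conditions for asymptotic tracking in nonlinear systems, IEEE Trans. Automat. Control 39 (1994).

[12] A. I. Neishtadt, Persistence of stability loss for dynamical bifurcations I, II, Differential Equations 23 (1987) and 24 (1988).

[13] R. J. Sacker, A new approach to the perturbation theory of invariant surfaces, Comm. Pure Appl. Math. 18 (1965).

[14] J. Moser, A rapidly convergent iteration method and non-linear partial differential equations I, Ann. Scuola Norm. Sup. Pisa 20 (1966).
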